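# Mehler's formula and limit theorems for square integrable functions of long memory linear processes with regular innovations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of Gaussian long memory sequences rests on Mehler's formula and applies to every square integrable function. We obtain such a theory for non-Gaussian linear processes with power-law coefficients. The innovations have a density of bounded variation, and either satisfy a Poincaré inequality or have regular heavy tails of sufficiently high index. We prove a multivariate Mehler formula with a remainder of optimal order, and a reduction principle which is uniform over the unit ball of $L^2$. The Breuer–Major and Dobrushin–Major–Taqqu theorems follow for every square integrable function of non-critical rank. For Student innovations the required tail index is sharp. For smooth innovations satisfying a Poincaré inequality and FARIMA-type coefficients, the expansions hold for functions of blocks, with constants independent of the block length. This gives the exact asymptotics of the maximal correlation between blocks, and validates subsampling in regression with such errors and predictors. Finally, a dimension-free Kolmogorov–Rozanov inequality is shown to hold if and only if the innovations have finite Poincaré constant and finite Fisher information. Its best constant is their product.

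**AMS subject classifications:** Primary 60F05, 60G10; secondary 60E15, 62G09, 62M10.

**Keywords and phrases:** long memory, linear process, density expansion, maximal correlation, Appell rank, Poincaré inequality, subsampling.

## 1. Introduction: Functions of long memory linear processes

In the random design regression model

$$Y_t=m(X_t)+\sigma(X_t)\varepsilon_t,\qquad t=1,\dots,n,\tag{1.1}$$

long memory predictors and errors are usually described by linear processes

$$X_t=\sum_{m\ge0}a_m\zeta_{t-m},\qquad a_m\sim A_0m^{-(1+\alpha)/2},\quad 0<\alpha<1,\tag{1.2}$$

with i.i.d. innovations $\zeta_t$. Inference in (1.1) leads to sums of functions $G$ of such a process. These functions may be discontinuous or unbounded, and they change with $n$. In resampling they depend on a growing number of observations.

For Gaussian processes none of this causes difficulty. The formulas of Mehler and Kibble [19] expand joint densities in powers of the covariances. Maximal correlation equals linear correlation, in any dimension [12, 21]. For every $G\in L^2$, the limit of the partial sums is determined by the Hermite rank [1, 8, 11, 26].

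Much less is known for other innovations. Appell polynomials replace Hermite polynomials [2, 25], but they are not orthogonal, and Appell expansions require analytic $G$. The martingale method of Ho and Hsing [16], refined by Wu [27], covers many more functions. However, it assumes moment bounds on local suprema of derivatives of a smoothed version of $G$, and its constants depend on these bounds. Kernel sums have their own theory [28]. We refer to [4] for a survey.

As for joint densities, Giraitis and Surgailis [13] obtained the first term of Mehler's formula for two observations. Kulik and Wichelhaus [22] needed more observations in their study of (1.1). They bounded the distance of the joint density from a product by $k^{-\alpha/2}$, where $k$ is the smallest time gap. They also noted that the sharper bivariate method did not appear to extend [22, Lemma A.3 and Remark A.6].

Our goal is to show that the Gaussian theory itself carries over, with no condition on $G$ other than integrability. All regularity is placed on the process; the assumptions are listed in Section 2.

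- Theorem 3.1 is the multivariate Mehler formula.
- Theorem 3.4 is a reduction principle whose remainder depends on $G$ only through its norm.
- Theorem 3.5 gives the central and non-central limit theorems for every $G\in L^2$ of non-critical rank.

For functions of one observation, these results cover all log-concave innovations, and Student innovations with enough degrees of freedom. For smooth, light-tailed innovations and FARIMA-type coefficients, the first two hold uniformly for blocks of any length.

Some regularity of the tails is unavoidable. Proposition 3.7 shows that the $L^2$ theory can fail for innovations with a smooth density and exponential moments. Theorem 3.8 identifies the innovations for which linear correlation with the past controls maximal correlation in all dimensions.

From the technical point of view, we use the martingale recursion of [16, 27]. The new ingredient is Lemma 4.1, which bounds the error in this recursion by the norm of $G$, with the correct dependence on the block length. Recent innovations make $G$ differentiable, and a Poincaré inequality for a remote innovation replaces Taylor's formula. Johnson and Barron [18] combined Fisher information and the Poincaré inequality in a related way for sums of i.i.d. variables.

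## 2. Preliminaries

Throughout, $\zeta_t$, $t\in\mathbb Z$, are independent copies of a variable $\zeta$ with mean zero and variance one, and $\mathcal F_t=\sigma(\zeta_s,s\le t)$. We write $C_b^\infty$ for the class of smooth functions which are bounded together with each derivative. The maximal correlation $\rho(\mathcal A,\mathcal B)$ of two $\sigma$-fields is the supremum of $\operatorname{Corr}(U,V)$ over $U\in L^2(\mathcal A)$, $V\in L^2(\mathcal B)$.

### 2.1. Assumptions on the coefficients

Put $\beta=(1+\alpha)/2$, and $a_m=0$ for $m<0$.

- **(C1)** $a_0=1$ and $a_m\sim A_0m^{-\beta}$, where $A_0>0$ and $\alpha\in(0,1)$.
- **(C2)** $|a_{m+1}-a_m|\le Cm^{-1-\beta}$, and $|\sum_ma_me^{im\omega}|^2\ge c|\omega|^{\alpha-1}$ for $0<|\omega|\le\pi$, with $c>0$.

Causal invertible FARIMA processes with $d=(1-\alpha)/2$ satisfy both conditions. Under (C1), $\gamma_k=\operatorname{Cov}(X_0,X_k)$ is asymptotic to a positive multiple of $k^{-\alpha}$, and $\sum_m|a_ma_{m+k}|\le Ck^{-\alpha}$.

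### 2.2. Assumptions on the innovations

The Poincaré constant $C_P$ and the Fisher information $I$ are the smallest numbers in $[1,\infty]$ such that

$$\operatorname{Var}u(\zeta)\le C_P\,\mathrm Eu'(\zeta)^2,\qquad (\mathrm Eu'(\zeta))^2\le I\operatorname{Var}u(\zeta),\qquad u\in C_b^\infty .$$

By [17], $I<\infty$ if and only if $\zeta$ has an absolutely continuous density $g$ with $\int g'^2/g<\infty$, and then $I$ equals this integral. We consider three classes of densities $g$.

- **(Z1)** $g$ has bounded variation and $C_P<\infty$.
- **(Z2)** $g$ has bounded variation, $g*g\le Cg$, and $g(x+s)\le Cg(x)$ for $|s|\le1$. Moreover, for some $\nu>2$,
$$a^{-1}g(x/a)\le Ca^\nu g(x),\qquad |x|\ge1,\ 0<a\le1.\tag{2.1}$$
- **(Z3)** $g$ is positive and smooth, $\int (g^{(l)})^2/g<\infty$ for all $l$, and $C_P<\infty$.

Every log-concave density satisfies (Z1). Condition (Z2) holds for the Student density with $\nu$ degrees of freedom. It holds with every $\nu$ for densities proportional to $\exp(-c|x|^\tau)$, $0<\tau<1$. The logistic density and finite normal mixtures satisfy (Z3).

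We study functions of the blocks $\mathbf X_t=(X_t,X_{t-1},\dots,X_{t-b+1})$. For $p\ge2$, **condition $(\mathrm A_p)$** means that (C1) holds together with one of the following:

1. $b=1$ and (Z1);
2. $b=1$ and (Z2) with $\nu>2p/(1+\alpha)$;
3. $b\ge1$ is arbitrary, and (Z3) and (C2) hold.

In each case $\mathrm E|\zeta|^p<\infty$. Constants $c,C$ may depend on the process, on $p$ and on the order of an expansion. They never depend on $b$, on the sample size, on time points or on the functions being expanded.

### 2.3. Appell coefficients

Write $\|G\|_p=\|G(\mathbf X_0)\|_p$, and let $L^p$ be the corresponding space of functions on $\mathbb R^b$. Let $\partial$ denote the derivative in the direction $\mathbf 1=(1,\dots,1)$. For $G\in C_b^\infty$ define

$$J_r(G)=\mathrm E\,\partial^rG(\mathbf X_0),\qquad r\ge0 .$$

Lemma 4.2 will show that

$$|J_r(G)|\le Cb^{r\alpha/2}\|G\|_2.\tag{2.2}$$

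For $b=1$ this needs only (C1) and bounded variation of $g$. Hence $J_r$ extends by continuity to $L^2$. The *rank* of $G$ is the smallest $r\ge1$ with $J_r(G)\ne0$, and is infinite if there is none. This extends the power rank of [16]. For Gaussian innovations and $b=1$ it is the Hermite rank.

## 3. Results and discussion

### 3.1. Multivariate density expansion

A *diagram* on $p$ vertices is an array $\mathbf n=(n_{ij})_{1\le i<j\le p}$ of nonnegative integers, the numbers of edges between $i$ and $j$. Let $|\mathbf n|$ be the total number of edges and $d_l$ the degree of the vertex $l$.

**Theorem 3.1.** *Let $p\ge2$ be an integer and assume $(\mathrm A_p)$. Let $t_1<\dots<t_p$ have gaps at least $k\ge b$. Then, for all $G_1,\dots,G_p\in L^p$,*

$$\bigg|\mathrm E\prod_{l=1}^pG_l(\mathbf X_{t_l})-\sum_{|\mathbf n|<\beta/\alpha}\ \prod_{i<j}\frac{\gamma_{t_j-t_i}^{\,n_{ij}}}{n_{ij}!}\prod_{l=1}^pJ_{d_l}(G_l)\bigg|\le C\Big(\frac bk\Big)^{\beta}\prod_{l=1}^p\|G_l\|_p.\tag{3.1}$$

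*In particular, under $(\mathrm A_2)$,*

$$\bigg|\operatorname{Cov}\big(F(\mathbf X_0),G(\mathbf X_k)\big)-\sum_{1\le r<\beta/\alpha}\frac{\gamma_k^r}{r!}J_r(F)J_r(G)\bigg|\le C\Big(\frac bk\Big)^\beta\|F\|_2\|G\|_2.\tag{3.2}$$

**Remark 3.2.** Let $f$ be the density of one block. The theorem says that the joint density of the $p$ blocks is approximated by the truncated series

$$\exp\Big(\sum_{i<j}\gamma_{t_j-t_i}\partial_i\partial_j\Big)f(\mathbf x_1)\cdots f(\mathbf x_p).$$

The error in [13, 22] is measured in the supremum norm, which is not comparable with ours. The norm in (3.1) controls the tails and permits $b\to\infty$.

The exponent $\beta$ cannot be improved by adding diagrams. Take $b=1$, $F(x)=x^2$, $G(x)=x$, and innovations in (Z1) with $\mathrm E\zeta^3\ne0$. Every product $J_r(F)J_r(G)$ vanishes, but the covariance is $\mathrm E\zeta^3\sum_ma_m^2a_{m+k}\sim\mathrm E\zeta^3\,\gamma_0A_0k^{-\beta}$.

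Let $\rho_b(k)=\rho(\sigma(\mathbf X_0),\sigma(\mathbf X_k))$, and let

$$I_b=\sup\{J_1(G)^2:\operatorname{Var}G(\mathbf X_0)\le1\}.$$

This is the Fisher information in one block about a common location parameter.

**Corollary 3.3.** *Under $(\mathrm A_2)$ we have $cb^\alpha\le I_b\le Cb^\alpha$ and, for $k\ge b$,*

$$\big|\rho_b(k)-|\gamma_k|I_b\big|\le C(b/k)^{\min(2\alpha,\beta)}.$$

*Thus $\rho_b(k)\le C(b/k)^\alpha$, and $\rho_b(k)\sim\gamma_kI_b$ uniformly as $k/b\to\infty$.*

For $b=1$, the ratio of the maximal to the ordinary correlation therefore tends to the standardized Fisher information of $X_0$. Bounds of order $(b/k)^\alpha$ were obtained for Gaussian processes in [3].

### 3.2. Limit theorems

Define

$$S_n(G)=\sum_{t=1}^n\big\{G(\mathbf X_t)-\mathrm EG(\mathbf X_0)\big\},\qquad U_{n,r}=\sum_{t=1}^n\ \sum_{0\le m_1<\dots<m_r}\ \prod_{i=1}^ra_{m_i}\zeta_{t-m_i}.$$

**Theorem 3.4.** *Assume $(\mathrm A_p)$ for some $p\ge2$. Let $R\ge0$ be an integer with $R\alpha<1$. If $(R+1)\alpha\ne1$, then for all $n\ge b$ and $G\in L^p$,*

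$$\Big\|S_n(G)-\sum_{r=1}^RJ_r(G)U_{n,r}\Big\|_p\le Cn\Big(\frac bn\Big)^{\min\{(R+1)\alpha,\,1\}/2}\|G\|_p.\tag{3.3}$$

*If $(R+1)\alpha=1$, the bound holds with an additional factor $1+\log(n/b)$.*

Let $B$ be a two-sided Brownian motion. For $r\alpha<1$ define the Hermite process

$$Z_r(\tau)=\int_{x_1<\dots<x_r}\int_0^\tau\prod_{i=1}^r(v-x_i)_+^{-\beta}\,dv\;dB(x_1)\cdots dB(x_r).$$

**Theorem 3.5.** *Assume $(\mathrm A_2)$ and fix $b$. Let $G$ be any function in $L^2$, and let $r\le\infty$ be its rank. The following limits hold in distribution in $D[0,1]$.*

- *If $r\alpha<1$, then $n^{r\alpha/2-1}S_{[n\tau]}(G)\Rightarrow J_r(G)A_0^rZ_r(\tau)$.*
- *If $r\alpha>1$, then the series $\sigma_G^2=\sum_{k\in\mathbb Z}\operatorname{Cov}(G(\mathbf X_0),G(\mathbf X_k))$ converges absolutely, and $n^{-1/2}S_{[n\tau]}(G)\Rightarrow\sigma_GB(\tau)$.*

**Remark 3.6.** Theorem 3.4 applies directly to functions that depend on $n$. Let $b=1$, suppose that $1/\alpha$ is not an integer, and take $R=\lfloor1/\alpha\rfloor$. For any sequence $G_n\in L^2$,

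$$S_n(G_n)=\sum_{1\le r<1/\alpha}J_r(G_n)U_{n,r}+O_P\Big(\sqrt{n\,\mathrm EG_n^2(X_0)}\Big).$$

The remainder is at most of the size that the whole sum would have for independent data. For $G_n=K((x-\cdot)/h)$, this decomposition underlies the small and large bandwidth dichotomy of [22, 28]. Here the bandwidth is unrestricted and $x$ may move into the tail. Exceedance counts, with $G_n=1_{(u_n,\infty)}$, are covered for every sequence of levels.

We do not treat the limit at the critical rank $r\alpha=1$, nor discrete innovations. The assumptions on the tails, however, cannot simply be dropped.

**Proposition 3.7.** *Assume (C1), let $b=1$, and fix an integer $r\ge1$.*

*(i) Let $\zeta$ be a standardized Student variable with $2<\nu\le4/(1+\alpha)$ degrees of freedom. There is $G\in L^2$ of rank greater than $r$ with $\limsup_n\operatorname{Var}S_n(G)/n=\infty$.*

*(ii) There is an innovation law which has a finite exponential moment, satisfies all of (Z3) except $C_P<\infty$, and has the following property. For every positive sequence $\delta_n\to0$, some $G\in L^2$ of rank greater than $r$ satisfies $\limsup_n\operatorname{Var}S_n(G)/(\delta_nn^2)=\infty$.*

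Consequently, for Student innovations and $b=1$, the conclusion of Theorem 3.5 holds for all $G\in L^2$ if and only if $\nu>4/(1+\alpha)$.

### 3.3. When linear correlation controls maximal correlation

The next result explains the role of $C_P$ and $I$. It involves no assumption on coefficients. Let $V$ be a subspace of $\ell^2(\mathbb Z)$, and let $\mathcal V$ be the $\sigma$-field generated by the variables $\sum_iv_i\zeta_i$, $v\in V$. Write $\Pi$ for the projection onto the coordinates $i\le0$, and set

$$\lambda=\sup_{0\ne v\in V}\frac{|\Pi v|}{|v|},\qquad\rho=\rho(\mathcal F_0,\mathcal V).$$

Thus $\lambda$ is the largest correlation between linear functions, and $\lambda\le\rho$.

**Theorem 3.8.** *For any centered innovation law of unit variance, the smallest $\kappa\in[1,\infty]$ such that*

$$\frac{\rho^2}{1-\rho^2}\le\kappa\,\frac{\lambda^2}{1-\lambda^2}\qquad\text{for all }V\text{ with }\lambda<1\tag{3.4}$$

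*is $\kappa=C_PI$. In particular, a finite constant exists if and only if $C_P<\infty$ and $I<\infty$, and then $\rho\le\sqrt{C_PI}\,\lambda$.*

For normal innovations $C_PI=1$, and we recover $\rho=\lambda$ [12, 21]. For a vector observed in Gaussian noise, an upper bound of the form (3.4) appears in [20]. Exact values for nested sums of i.i.d. variables are given in [10].

The theorem also has a consequence for short memory processes.

**Corollary 3.9.** *Let $C_PI<\infty$, let $X_t=\sum_{m\ge0}a_m\zeta_{t-m}$ with any square summable coefficients, and put $A(z)=\sum_m a_mz^m$. Let $\rho(n)$ be the maximal correlation between $(X_t)_{t\le0}$ and $(X_t)_{t\ge n}$.*

*(i) If $A$ is an outer function, then $\rho(n)\to0$ if and only if the spectral density has the form $|P(e^{i\omega})|^2\exp(u+\tilde v)$. Here $P$ is a polynomial, $u,v$ are continuous real functions on the circle, and $\tilde v$ is the conjugate function of $v$.*

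*(ii) If $\sum_m|a_m|<\infty$ and $A$ has no zero on the unit circle, then $\rho(n)\le C\sum_{m\ge n}|a_m|$.*

Part (i) extends the Helson–Sarason criterion [15] beyond Gaussian processes. Part (ii) implies strong mixing. For comparison, Gorodetskii's criterion [14] allows heavier tails, but for power-law coefficients it needs decay faster than $m^{-3/2}$.

### 3.4. Subsampling in the regression model

Estimating the percentiles of long memory limits is identified as a practical obstacle in [22, Section 3.3]. Subsampling of general statistics has been justified for transformations of Gaussian processes [3, 5]. For linear processes, [24, 29] treat sample means of the process or of a function of it.

Let $T_b$ be any real measurable function of $b$ consecutive pairs $(X_t,Y_t)$. Let $F_b$ be its distribution function, and $\hat F_{n,b}$ the empirical distribution function of its values on the $n-b+1$ blocks of the sample.

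**Corollary 3.10.** *In (1.1), let the predictors and the errors be independent linear processes. Assume that both satisfy (C1), (C2) and (Z3), with exponents $\alpha_X$ and $\alpha_\varepsilon$. For all measurable $m$, $\sigma$, $T_b$, and all $b\le n/2$,*

$$\sup_x\mathrm E\big(\hat F_{n,b}(x)-F_b(x)\big)^2\le C(b/n)^{\min(\alpha_X,\alpha_\varepsilon)}.$$

*Hence, if $F_n$ converges weakly, $b\to\infty$ and $b/n\to0$, then $\hat F_{n,b}$ estimates the limit consistently at its continuity points.*

## 4. Technical details

Standard facts are collected in Appendix A. Appendix B contains an estimate for linear combinations within a block.

### 4.1. The basic approximation

For $G\in C_b^\infty$ put

$$M_m^r=\mathrm E[\partial^rG(\mathbf X_0)\mid\mathcal F_{-m}].$$

By the zero-one law, $M_m^r\to J_r(G)$ in $L^p$ as $m\to\infty$.

**Lemma 4.1.** *Assume $(\mathrm A_p)$ and fix $R$. There are $\theta>1$ and an integer $m_0$, neither depending on $b$, with the following property. Put*

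$$L=m_0b,\qquad u_m=b^{-1/2}(b/m)^\beta,\qquad v_m=b^{-1/2}(b/m)^\theta .$$

*For $m\ge L$, $0\le r\le R+1$ and $G\in C_b^\infty$,*

$$\|M^r_m\|_p\le Cb^{r\alpha/2}\|G\|_p,\tag{4.1}$$

*and for $r\le R$,*

$$\|M_m^r-M_{m+1}^r-a_m\zeta_{-m}M_{m+1}^{r+1}\|_p\le Cb^{r\alpha/2}v_m\|G\|_p.\tag{4.2}$$

Since $|a_m|b^{\alpha/2}\le Cu_m$, it follows that

$$\|M_m^r-M_{m+1}^r\|_p\le Cb^{r\alpha/2}u_m\|G\|_p.\tag{4.3}$$

Note also that $v_m/u_m$ is decreasing and at most one for $m\ge L$, and that

$$\sum_{m\ge L}u_m^2\le C,\qquad\sum_{m\ge L}v_m\le C\sqrt b.\tag{4.4}$$

To prove the lemma, write $\mathbf X_0=\sum_m\mathbf a_m\zeta_{-m}$, where $\mathbf a_m=(a_m,\dots,a_{m-b+1})$. In cases 1 and 2 of $(\mathrm A_p)$, let $|z|_*=|z|$. In case 3, let

$$|z|_*=\min\Big\{|w|:\ w\in\mathbb R^L,\ \sum_{m<L}w_m\mathbf a_m=z\Big\},\qquad z\in\mathbb R^b.$$

This is the size of the smallest shift of the last $L$ innovations which moves the block by $z$. For $m_0$ large enough,

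$$|\mathbf 1|_*\le Cb^{\alpha/2},\qquad|\mathbf a_m-a_m\mathbf 1|_*\le Cb^{-1/2}(b/m)^{1+\beta},\qquad m\ge L.\tag{4.5}$$

This is trivial in cases 1 and 2, and is proved for case 3 in Appendix B. It implies $|\mathbf a_m|_*\le Cu_m$.

**Lemma 4.2.** *Assume (C1), and either case 3 of $(\mathrm A_p)$, or $b=1$ with $g$ of bounded variation. Fix $r$ and $p\ge2$, and let $m_0$ be large enough. For $m\ge L$, $G\in C_b^\infty$ and directions $z_1,\dots,z_r$,*

$$\big\|\mathrm E[\partial_{z_1}\cdots\partial_{z_r}G(\mathbf X_0)\mid\mathcal F_{-m}]\big\|_p\le C\|G\|_p\prod_{i=1}^r|z_i|_*.\tag{4.6}$$

*For $b=1$, we may replace $\mathcal F_{-m}$ by $\sigma(\zeta_0)\vee\mathcal F_{-m}$.*

*Proof.* Denote the conditioning $\sigma$-field by $\mathcal A$. We shall write the conditional expectation as $\mathrm E[G(\mathbf X_0)\Psi\mid\mathcal A]$, where $\Psi$ is independent of $\mathcal A$ and $\|\Psi\|_2\le C\prod|z_i|_*$. Its modulus is then at most $\|\Psi\|_2\,\mathrm E[G^2\mid\mathcal A]^{1/2}$, and Jensen's inequality gives (4.6).

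Let $b=1$. Choose $r$ disjoint triples of indices $j\in[1,L)$ with $a_j\neq0$. By (A.3), the sum of $a_j\zeta_{-j}$ over each triple has finite Fisher information. Integrate by parts once in each of these $r$ independent sums. Then $\Psi$ is $\prod z_i$ times the product of their scores.

In case 3, let $w_i$ attain the minimum defining $|z_i|_*$. Differentiating $G$ along $z_i$ amounts to differentiating along $w_i$ in the variables $\zeta_0,\dots,\zeta_{-L+1}$. Integration by parts gives

$$\Psi=(-1)^r\sum_{\pi}\ \sum_{(j_D)}\ \prod_{D\in\pi}\Big\{\frac{g^{(|D|)}}{g}(\zeta_{-j_D})\prod_{i\in D}w_{i,j_D}\Big\}.$$

Here $\pi$ runs over the partitions of $\{1,\dots,r\}$, and $j_D$, $D\in\pi$, over distinct indices in $[0,L)$. The factors are centered and square integrable. For fixed $\pi$, terms with different sets $\{j_D\}$ are therefore orthogonal, and at most $r!$ terms share a set. Hence

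$$\|\Psi\|_2^2\le C\sum_\pi\prod_{D\in\pi}\sum_j\prod_{i\in D}w_{i,j}^2\le C\prod_i|w_i|^2.\qquad\square$$

Taking $z_i=\mathbf 1$ and using (4.5) proves (4.1) and (2.2). It remains to prove (4.2). We choose $m_0$ so that Lemma 4.2 holds up to order $R+3$, and normalize $\|G\|_p=1$.

#### 4.1.1. Proof of (4.2) under (Z1) or (Z3)

Write $M_m[\phi]=\mathrm E[\phi(\mathbf X_0)\mid\mathcal F_{-m}]$, and take $\phi=\partial^rG$. With the other innovations fixed, consider

$$H=M_m[\phi]-M_{m+1}[\phi]-\zeta_{-m}M_{m+1}[\partial_{\mathbf a_m}\phi]$$

as a function of $\zeta_{-m}$. Its derivatives are

$$H'=M_m[\partial_{\mathbf a_m}\phi]-M_{m+1}[\partial_{\mathbf a_m}\phi],\qquad H''=M_m[\partial^2_{\mathbf a_m}\phi].$$

Both $H$ and $H'$ have mean zero in $\zeta_{-m}$. Apply (A.2) twice, integrate over the other innovations, and use (4.6):

$$\|H\|_p\le C\|H''\|_p\le Cb^{r\alpha/2}u_m^2=Cb^{r\alpha/2}\,b^{-1}(b/m)^{1+\alpha}.$$

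By (4.5) and (4.6), replacing $\mathbf a_m$ by $a_m\mathbf 1$ in the last term of $H$ changes it by at most $Cb^{r\alpha/2}b^{-1/2}(b/m)^{1+\beta}$ in $L^p$. Since $\beta>\alpha$, (4.2) holds with $\theta=1+\alpha$. $\square$

#### 4.1.2. Proof of (4.2) under (Z2)

Here $b=1$. Choose $q$ with $p/\beta<q<\min(\nu,2p)$. Integrating (2.1) gives $P(|\zeta|>1/a)\le Ca^\nu$, so $\mathrm E|\zeta|^q<\infty$.

Write $a=a_m$ and $\xi=a\zeta_{-m}$. By increasing $m_0$ we may assume that $0<a\le1$ and $P(|\xi|\le1)\ge1/2$. Put

$$T=\zeta_0+\sum_{j>m}a_j\zeta_{-j},\qquad\phi_r(x)=\mathrm EG^{(r)}\Big(x+\sum_{1\le j<m}a_j\zeta_{-j}\Big).$$

The last assertion of Lemma 4.2 gives $\|\phi_r(T+\xi)\|_p\le C$. For $|s|\le1$, the shift inequality in (Z2) yields $g(x-s)\le C\,\mathrm Eg(x-\xi)$. Thus the law of $T+s$ is dominated by a constant times the law of $T+\xi$, and

$$\sup_{|s|\le1}\|\phi_r(T+s)\|_p\le C,\qquad r\le R+3.\tag{4.7}$$

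For $r\le R+1$, consider

$$\Delta_r=\phi_r(T+\xi)-\phi_r(T)-\xi\phi_{r+1}(T).$$

Taylor's formula, (4.7) and the independence of $\xi$ and $T$ give

$$\mathrm E\big[|\Delta_r|^p;|\xi|\le1\big]\le C\,\mathrm E\big[|\xi|^{2p};|\xi|\le1\big]\le Ca^q.$$

On $\{|\xi|>1\}$ we treat the three terms of $\Delta_r$ separately. The last two contribute at most $C\mathrm E[|\xi|^p;|\xi|>1]\le Ca^q$. For the first, (2.1) bounds the density of $\xi$ outside $[-1,1]$ by $Ca^\nu g$. Let $\zeta'$ be an independent copy of $\zeta$. Since $T$ contains $\zeta_0$ and $g*g\le Cg$,

$$\mathrm E\big[|\phi_r(T+\xi)|^p;|\xi|>1\big]\le Ca^\nu\,\mathrm E|\phi_r(T+\zeta')|^p\le Ca^\nu\,\mathrm E|\phi_r(T)|^p\le Ca^\nu .$$

Therefore $\|\Delta_r\|_p\le Ca^{q/p}$.

Let $\bar\phi_r=\mathrm E[\phi_r(T)\mid\mathcal F_{-m-1}]$. Taking conditional expectations of $\Delta_r$, we obtain in $L^p$

$$M_m^r=\bar\phi_r+\xi\bar\phi_{r+1}+O(a^{q/p}),\qquad M_{m+1}^r=\bar\phi_r+O(a^{q/p}).$$

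Subtract, and use the second relation again with $r+1$ in place of $r$. This proves (4.2) with $\theta=\beta q/p>1$. $\square$

### 4.2. Proof of Theorem 3.1

By (2.2) and density, we may assume that $G_l\in C_b^\infty$ and $\|G_l\|_p=1$. Let $N=\lceil\beta/\alpha\rceil$, apply Lemma 4.1 with $R=N$, and write

$$\epsilon=(b/k)^\beta=\sqrt b\,u_k .$$

Every term on the left of (3.1) is bounded by a constant, so we may assume that $k\ge2L$. The windows $W_l=(t_l-L,t_l]$ are then disjoint.

For $\mathbf r=(r_1,\dots,r_p)$, with $|\mathbf r|=\sum r_l$, define

$$M_l^{r}(s)=\mathrm E[\partial^rG_l(\mathbf X_{t_l})\mid\mathcal F_s],\qquad\Phi_{\mathbf r}(s)=\mathrm E\prod_{l=1}^pM_l^{r_l}(s).$$

We need $\Phi_{\mathbf 0}(t_p)$, and we know that $\Phi_{\mathbf r}(-\infty)=\prod_lJ_{r_l}(G_l)$. Call $(\mathbf r,s)$ *admissible* if all $r_l\le N$, and $r_l=0$ whenever $s>t_l-L$. This property is preserved when $s$ decreases. For admissible pairs, (4.1) and Hölder's inequality give

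$$|\Phi_{\mathbf r}(s)|\le Cb^{|\mathbf r|\alpha/2}.\tag{4.8}$$

*Step 1: crossing a window.* Let $(\mathbf r,s)$ be admissible with $s\in W_l$. By (4.3) and (A.1), each factor with index $j>l$ changes between the times $t_l-L$ and $s$ by at most $Cb^{r_j\alpha/2}\sqrt L\,u_k$ in $L^p$. Replace these factors by their values at $t_l-L$. All factors except the $l$th are now $\mathcal F_{t_l-L}$-measurable. Conditioning on this $\sigma$-field gives

$$|\Phi_{\mathbf r}(s)-\Phi_{\mathbf r}(t_l-L)|\le Cb^{|\mathbf r|\alpha/2}\epsilon.\tag{4.9}$$

*Step 2: one step outside the windows.* For $i<j$, put $y_{ij}(s)=a_{t_i-s}a_{t_j-s}$ if $s$ lies in no window, and $y_{ij}(s)=0$ otherwise.

Let $(\mathbf r,s)$ be admissible, with $s$ in no window. Write each factor as its value at $s-1$ plus an increment, and expand the product. Factors with $t_l<s$ have no increment. The others have $t_l-s\ge L$, so Lemma 4.1 applies to them.

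Terms with exactly one increment have mean zero. Let $\mathbf e_i$ denote the $i$th unit vector. By (4.2) and $\mathrm E\zeta_s^2=1$, the term with increments at $i<j$ has mean $y_{ij}(s)\Phi_{\mathbf r+\mathbf e_i+\mathbf e_j}(s-1)$, up to an error bounded by

$$Cb^{|\mathbf r|\alpha/2}\big(u_{t_i-s}v_{t_j-s}+v_{t_i-s}u_{t_j-s}\big)\le Cb^{|\mathbf r|\alpha/2}\,v_{t_i-s}\,u_k.$$

A term with three or more increments, the first of them at $i$, has mean bounded by $Cb^{|\mathbf r|\alpha/2}u_{t_i-s}^2u_k$. By (4.4), the sum of all these errors over $s$ is at most $Cb^{|\mathbf r|\alpha/2}\epsilon$.

Together with (4.9), this shows that for every admissible pair

$$\Phi_{\mathbf r}(s)=\prod_lJ_{r_l}(G_l)+\sum_{s'\le s}\sum_{i<j}y_{ij}(s')\,\Phi_{\mathbf r+\mathbf e_i+\mathbf e_j}(s'-1)+O(b^{|\mathbf r|\alpha/2}\epsilon).\tag{4.10}$$

*Step 3: iteration.* If $y_{ij}(s')\neq0$, then $s'\le t_i-L$. Hence we may apply (4.10) $N$ times, starting from $(\mathbf 0,t_p)$, without leaving the admissible pairs. Since $\sum_s|y_{ij}(s)|\le Ck^{-\alpha}$, the accumulated errors are $O(\epsilon)$. By (4.8), the terms still containing $\Phi$ are $O((b/k)^{N\alpha})=O(\epsilon)$. Thus

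$$\Phi_{\mathbf 0}(t_p)=\sum_{q<N}\frac1{q!}\sum_{\pi_1,\dots,\pi_q}\ \sum_{s_1,\dots,s_q\text{ distinct}}y_{\pi_1}(s_1)\cdots y_{\pi_q}(s_q)\prod_lJ_{d_l}(G_l)+O(\epsilon).$$

Here $\pi_1,\dots,\pi_q$ run over the pairs $i<j$, and $d_l$ counts those containing $l$. In particular $|\prod_lJ_{d_l}(G_l)|\le Cb^{q\alpha}$.

The windows contain $pL$ time points, so

$$\max_s|y_{ij}(s)|+\Big|\gamma_{t_j-t_i}-\sum_sy_{ij}(s)\Big|\le Cb^{1-\beta}k^{-\beta}=Cb^{-\alpha}\epsilon .$$

We may therefore drop the restriction that the $s_i$ be distinct, and then replace each $\sum_sy_{ij}(s)$ by $\gamma_{t_j-t_i}$. The cost is $O(b^{q\alpha}k^{-(q-1)\alpha}b^{-\alpha}\epsilon)=O(\epsilon)$. Finally, a diagram $\mathbf n$ with $q$ edges arises from $q!/\prod n_{ij}!$ sequences of pairs. This gives (3.1). $\square$

### 4.3. Proofs of Corollaries 3.3 and 3.10

The upper bound for $I_b$ follows from (2.2), because $J_1$ vanishes on constants. For the lower bound, let $G$ be the block mean. Its variance is at most $Cb^{-\alpha}$, and smooth truncation shows that $J_1(G)=1$.

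Now take the supremum in (3.2) over centered $F,G$ of norm one. The term $r=1$ has supremum $|\gamma_k|I_b$. The terms with $r\ge2$ are $O((b/k)^{2\alpha})$. This proves Corollary 3.3.

In Corollary 3.10 the two processes are independent. By the Csáki–Fischer theorem (see [7]), the maximal correlation between two blocks of $(X_t,\varepsilon_t)$ is the larger of the two separate maximal correlations. Therefore

$$\operatorname{Var}\hat F_{n,b}(x)\le\frac Cn\Big(b+\sum_{k=b}^n(b/k)^{\min(\alpha_X,\alpha_\varepsilon)}\Big).$$

Since $\mathrm E\hat F_{n,b}=F_b$, the result follows. $\square$

### 4.4. Proof of Theorem 3.4

Again we may assume that $G\in C_b^\infty$ and $\|G\|_p=1$. Write $J_r=J_r(G)$, $e_0(m)=1$ and

$$e_l(m)=\sum_{m\le m_1<\dots<m_l}\ \prod_{i=1}^la_{m_i}\zeta_{-m_i}.$$

Then $e_l(m)-e_l(m+1)=a_m\zeta_{-m}e_{l-1}(m+1)$. By (A.1) and induction, $\|e_l(m)\|_p\le C(m+1)^{-l\alpha/2}$.

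*Step 1: the remote past.* In this step $R$ is arbitrary. For $m\ge L$ and $0\le r\le R+1$ let

$$N_m^r=M_m^r-\sum_{l=0}^{R-r}J_{r+l}\,e_l(m),\qquad s_r=\min\Big\{\frac{(R+1-r)\alpha}2,\ \theta-\frac12\Big\}.$$

We claim that

$$\|N_m^r\|_p\le Cb^{r\alpha/2}(b/m)^{s_r}.\tag{4.11}$$

For $r=R+1$ this is (4.1). Suppose that it holds for $r+1$. The difference $N_m^r-N_{m+1}^r$ equals $a_m\zeta_{-m}N_{m+1}^{r+1}$ plus the quantity bounded in (4.2). Since $\min(\beta+s_{r+1},\theta)=1/2+s_r$,

$$\|N_m^r-N^r_{m+1}\|_p\le Cb^{r\alpha/2}\,b^{-1/2}(b/m)^{1/2+s_r}.\tag{4.12}$$

These are martingale differences in reverse order, and $N_m^r\to0$ as $m\to\infty$. Summing by (A.1) gives (4.11) for $r$.

*Step 2: summation over time.* Decompose

$$G(\mathbf X_0)-J_0-\sum_{r=1}^RJ_re_r(0)=\big(G(\mathbf X_0)-M_L^0\big)-\sum_{r=1}^RJ_r\big(e_r(0)-e_r(L)\big)+\big(N_L^0-N^0_{L+n}\big)+N^0_{L+n}.$$

The variable in (3.3) is the sum of $n$ consecutive time shifts of the left side. We bound the four contributions in $L^p$.

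The shifts of the first term are martingale differences along each residue class modulo $L$. By (A.1), they contribute at most $CL\sqrt{n/L+1}\le C\sqrt{nb}$.

For fixed $m$, the shifts of $e_r(m)-e_r(m+1)$ are martingale differences. Since $R\alpha<1$, the second term contributes at most

$$C\sum_{r=1}^Rb^{r\alpha/2}\sqrt n\sum_{m<L}(m+1)^{-(1+r\alpha)/2}\le C\sqrt{nb}.$$

In the same way, (4.12) bounds the contribution of the third term by

$$C\sqrt{n/b}\sum_{L\le m<L+n}(b/m)^{1/2+s_0}.$$

This is $O(n(b/n)^{s_0})$ if $s_0<1/2$, and $O(\sqrt{nb})$ if $s_0>1/2$. If $s_0=1/2$, it is $O(\sqrt{nb}\,(1+\log(n/b)))$.

By (4.11), the fourth term contributes at most $Cn(b/n)^{s_0}$.

Since $\theta>1$, we have $s_0=(R+1)\alpha/2$ when $(R+1)\alpha\le1$, and $s_0>1/2$ otherwise. The theorem follows. $\square$

### 4.5. Proof of Theorem 3.5

Let $r\alpha<1$. Theorem 3.4 with $R=r$ gives

$$\|S_n(G)-J_r(G)U_{n,r}\|_2=o(n^{1-r\alpha/2}).$$

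The finite-dimensional distributions converge by (A.4). Theorem 3.4 with $R=r-1$ gives $\mathrm ES_n(G)^2\le Cn^{2-r\alpha}\|G\|_2^2$. The increments are stationary and $2-r\alpha>1$, so the usual moment criterion yields tightness.

Let $r\alpha>1$, and take $R=\lfloor1/\alpha\rfloor<r$ in Step 1 of Section 4.4. Then $s_0>1/2$. The bound (4.12) for $N^0_m$ extends by continuity to every function in $L^2$. For our $G$ we have $J_1=\dots=J_R=0$, so it reads

$$\big\|\mathrm E[G(\mathbf X_0)\mid\mathcal F_{-m}]-\mathrm E[G(\mathbf X_0)\mid\mathcal F_{-m-1}]\big\|_2\le Cb^{s_0}m^{-1/2-s_0}\|G\|_2,\qquad m\ge L.$$

The right side is summable, and (A.5) applies. $\square$

### 4.6. Proof of Proposition 3.7

Let $\mathcal K=\{G\in L^2:J_0(G)=\dots=J_r(G)=0\}$, a closed subspace of finite codimension. Let $\Lambda_n$ be the norm of the operator $G\mapsto S_n(G)$ on $\mathcal K$. By the uniform boundedness principle, it suffices to prove that $\Lambda_n^2/n\to\infty$ in (i), and that $\Lambda_n\ge cn$ for large $n$ in (ii).

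Suppose that the supports of nonzero functions $G_j$ move to infinity. Then $G_j/\|G_j\|_2\to0$ weakly, so its distance from $\mathcal K$ tends to zero. Hence, for fixed $n$,

$$\Lambda_n^2\ge\limsup_j\ \|G_j\|_2^{-2}\ \mathrm E\Big(\sum_{t=1}^nG_j(X_t)\Big)^2.\tag{4.13}$$

*(i)* Take $G_j(x)=|x|^{\nu/2}1\{j<|x|<j^4\}$. The Fuk–Nagaev inequality [23] and $\sum|a_m|^\nu<\infty$ give $P(|X_0|>x)\le Cx^{-\nu}$. Therefore $\|G_j\|_2^2\le C\log j$.

For $1\le s\le n/2$, let $E_s$ be the event on which:

- $j^2<|\zeta_s|<j^3$;
- $|\zeta_{s'}|\le j$ for all other $s'\in[1,n]$;
- $|X_t-a_{t-s}\zeta_s|\le j$ for $1\le t\le n$.

These events are disjoint. The last two conditions are independent of $\zeta_s$, and their probability tends to one as $j\to\infty$. On $E_s$, for large $j$,

$$\sum_{t=1}^nG_j(X_t)\ge|\zeta_s/2|^{\nu/2}\sum_{m\le n/2}|a_m|^{\nu/2}.$$

Since $\mathrm E[|\zeta|^\nu;j^2<|\zeta|<j^3]\ge c\log j$, (4.13) gives

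$$\Lambda_n^2\ge cn\Big(\sum_{m\le n/2}|a_m|^{\nu/2}\Big)^2.$$

The series diverges, because $\beta\nu/2\le1$.

*(ii)* Let $z_j=2^{3^j}$ and $p_j=e^{-z_j}$. Up to a scaling, which plays no role, take

$$\zeta=Z+\sum_{j\ge1}z_j\eta^{(j)}.$$

The summands are independent, $Z$ is standard normal, and $\eta^{(j)}$ is symmetric on $\{0,\pm1\}$ with $P(\eta^{(j)}\ne0)=p_j$. Then $\mathrm Ee^{|\zeta|/2}<\infty$, and the normal component gives the smoothness required in (Z3).

Fix a large $n$ and put $\delta=A_0(3n)^{-\beta}/8$, so that $a_m\ge4\delta$ for $n\le m\le3n$. Take $G_j(x)=1\{|x|>3\delta z_j\}$. Split

$$X_0=X'+z_jX''+X''',$$

where $X'$ collects the normal components and those of index below $j$, $X''=\sum_ma_m\eta^{(j)}_{-m}$, and $X'''$ is the rest.

The variable $X'$ is sub-Gaussian with parameter $Cz_{j-1}$, so

$$P(|X'|>\delta z_j)\le2\exp(-c\delta^2z_j^{4/3})=o(p_j).$$

Also $\mathrm E(X''')^2=o(p_j)$. The first $n$ terms of $X''$ vanish outside an event of probability at most $np_j$. The sum of the remaining terms has fourth moment at most $Cp_jn^{1-4\beta}+Cp_j^2$. By Markov's inequality, $\|G_j\|_2^2\le Cnp_j$ for large $j$, with $C$ independent of $n$.

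For $-2n<s\le-n$, consider the event on which $s$ is the only time in this range with $\eta_s^{(j)}\ne0$, and

$$|X_t-a_{t-s}z_j\eta_s^{(j)}|<\delta z_j,\qquad 1\le t\le n.$$

These $n$ events are disjoint, and each has probability $(1+o(1))p_j$. On each of them $\sum_{t=1}^nG_j(X_t)=n$. Thus (4.13) gives $\Lambda_n^2\ge cn^2$. $\square$

### 4.7. Proofs of Theorem 3.8 and Corollary 3.9

*Upper bound.* Assume that $C_PI<\infty$. Let $G$ be a $C_b^\infty$ function of finitely many linear forms with coefficient vectors in $V$. Such variables are dense in $L^2(\mathcal V)$.

The gradient of $G$ with respect to $(\zeta_i)$ lies in the span of these vectors. Hence $v=\mathrm E[\nabla G\mid\mathcal F_0]$ takes values in $V$, and

$$|\Pi v|^2\le\frac{\lambda^2}{1-\lambda^2}\,|v-\Pi v|^2.$$

We now interpret the two sides. Let $H=\mathrm E[G\mid\mathcal F_0]$. Then $\Pi v=\nabla H$, so the Efron–Stein and Poincaré inequalities give

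$$\operatorname{Var}H\le C_P\,\mathrm E|\Pi v|^2.$$

For $i>0$, integration by parts gives $v_i=\mathrm E[G\psi(\zeta_i)\mid\mathcal F_0]$, where $\psi=-g'/g$. The variables $\psi(\zeta_i)/\sqrt I$, $i>0$, are centered, orthonormal and independent of $\mathcal F_0$. By Bessel's inequality,

$$|v-\Pi v|^2\le I\operatorname{Var}(G\mid\mathcal F_0).$$

Combining the three inequalities,

$$\operatorname{Var}H\le C_PI\frac{\lambda^2}{1-\lambda^2}\,(\operatorname{Var}G-\operatorname{Var}H).$$

Since $\rho^2=\sup_G\operatorname{Var}H/\operatorname{Var}G$, (3.4) holds with $\kappa=C_PI$. As $\kappa\ge1$, it implies $\rho^2\le\kappa\lambda^2$.

*Lower bound.* Suppose that (3.4) holds with a finite $\kappa$. Fix $s>0$, and let $\mathcal V$ be generated by

$$\xi_i=\zeta_i+sN^{-1/2}\zeta_0,\qquad i=1,\dots,N.$$

Then $\lambda^2/(1-\lambda^2)=s^2$, so $1-\rho^2\ge1/(1+\kappa s^2)$. Take $\chi\in C_b^\infty$ with $\mathrm E\chi'(\zeta)\ne0$, and put

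$$T_N=\frac{\sum_{i=1}^N\{\chi(\xi_i)-\mathrm E\chi(\zeta)\}}{s\sqrt N\,\mathrm E\chi'(\zeta)},\qquad\tau^2=\frac{\operatorname{Var}\chi(\zeta)}{(\mathrm E\chi'(\zeta))^2}.$$

By Taylor's formula and the central limit theorem, $(\zeta_0,T_N)\Rightarrow(\zeta_0,\zeta_0+\tau Z/s)$, where $Z$ is an independent standard normal variable. Since $T_N$ is $\mathcal V$-measurable, every $u\in C_b^\infty$ satisfies

$$(1-\rho^2)\operatorname{Var}u(\zeta_0)\le\mathrm E\operatorname{Var}(u(\zeta_0)\mid\mathcal V)\le\mathrm E\big(u(\zeta_0)-u(T_N)\big)^2.$$

Let $N\to\infty$ and then $s\to\infty$. We obtain

$$\operatorname{Var}u(\zeta)\le\kappa\tau^2\,\mathrm Eu'(\zeta)^2.$$

Thus $C_P\le\kappa\tau^2$ for every $\chi$. The infimum of $\tau^2$ is $1/I$, so $C_PI\le\kappa$. $\square$

*Proof of Corollary 3.9.* Let $V$ be spanned by the coefficient vectors of $X_t$, $t\ge n$, and write $\lambda(n)$ for the corresponding $\lambda$. Theorem 3.8 gives $\rho(n)\le\sqrt{C_PI}\,\lambda(n)$.

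If $A$ is outer, then $(X_t)_{t\le0}$ and $(\zeta_t)_{t\le0}$ have the same closed linear span. So $\lambda(n)$ is the linear correlation between the past and the future of $X$, and $\lambda(n)\le\rho(n)$. The Helson–Sarason theorem ([15]; see [7] for this formulation) states that $\lambda(n)\to0$ exactly for the spectral densities in (i).

For (ii), let $v$ be the coefficient vector of $\sum_{t\ge n}c_tX_t$. By the Young and Parseval inequalities, $|\Pi v|\le|c|\sum_{m\ge n}|a_m|$ and $|v|\ge|c|\min_{|z|=1}|A(z)|$. $\square$

## Appendix A: Standard facts

**(A.1)** For martingale differences $D_i$ and $p\ge2$, Burkholder's inequality gives $\|\sum D_i\|_p^2\le C\sum\|D_i\|_p^2$.

**(A.2)** If $C_P<\infty$, then $\zeta$ has all moments, and $\|u(\zeta)-\mathrm Eu(\zeta)\|_p\le C\|u'(\zeta)\|_p$ for $p\ge2$ and smooth Lipschitz $u$. To obtain the inequality, subtract a median from $u$ and put $h=|u|^{p/2}\operatorname{sgn}u$. Then $\mathrm Eh^2\le2\operatorname{Var}h\le2C_P\mathrm Eh'^2$, and Hölder's inequality concludes the argument.

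**(A.3)** The sum of three independent variables with densities of bounded variation has finite Fisher information [6].

**(A.4)** Under (C1), if $r\alpha<1$, the finite-dimensional distributions of $n^{r\alpha/2-1}U_{[n\tau],r}$ converge to those of $A_0^rZ_r(\tau)$ [25]; see also [2].

**(A.5)** Let $\xi_t=\xi(\zeta_t,\zeta_{t-1},\dots)$ be centered and square integrable. Assume Hannan's condition

$$\sum_{m\ge0}\big\|\mathrm E[\xi_0\mid\mathcal F_{-m}]-\mathrm E[\xi_0\mid\mathcal F_{-m-1}]\big\|_2<\infty.$$

Then the covariances are absolutely summable, with sum $\sigma^2$, and $n^{-1/2}\sum_{t\le n\tau}\xi_t\Rightarrow\sigma B(\tau)$ in $D[0,1]$ [9].

## Appendix B: Linear combinations within a block

We prove (4.5) under (C1) and (C2). For $x=(x_0,\dots,x_{b-1})$, let

$$Q(x)^2=\operatorname{Var}(x\cdot\mathbf X_0)=\sum_{m\ge0}(x\cdot\mathbf a_m)^2,\qquad\Sigma_j=\sum_{l=j}^{b-1}x_l,\qquad\hat x(\omega)=\sum_lx_le^{il\omega}.$$

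By (C2), $Q(x)^2\ge c\int_{-\pi}^\pi|\hat x(\omega)|^2|\omega|^{\alpha-1}d\omega$. The sum $\Sigma_j$ is the integral of $\hat x$ against a Dirichlet kernel bounded by $C\min(b,|\omega|^{-1})$. By the Cauchy–Schwarz inequality,

$$\Sigma_j^2\le CQ(x)^2\int_0^\pi\min(b,\omega^{-1})^2\,\omega^{1-\alpha}\,d\omega\le Cb^\alpha Q(x)^2.\tag{B.1}$$

For $m\ge2b$, summation by parts gives

$$|x\cdot(\mathbf a_m-a_m\mathbf 1)|=\Big|\sum_{j=1}^{b-1}\Sigma_j(a_{m-j}-a_{m-j+1})\Big|\le Cb^{1+\alpha/2}m^{-1-\beta}Q(x).\tag{B.2}$$

Since $x\cdot\mathbf 1=\Sigma_0$, it follows that $|x\cdot\mathbf a_m|\le Cb^{\alpha/2}m^{-\beta}Q(x)$. Hence

$$\sum_{m\ge m_0b}(x\cdot\mathbf a_m)^2\le Cm_0^{-\alpha}Q(x)^2\le\tfrac12Q(x)^2,$$

provided that $m_0$ is large, independently of $b$. The vectors $\mathbf a_m$, $m<L$, therefore span $\mathbb R^b$. By duality,

$$|z|_*=\sup_{x\ne0}\frac{|x\cdot z|}{\big(\sum_{m<L}(x\cdot\mathbf a_m)^2\big)^{1/2}}\le\sqrt2\,\sup_{x\neq0}\frac{|x\cdot z|}{Q(x)}.$$

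Now (4.5) follows from (B.1) and (B.2), because $1+\alpha/2=1+\beta-1/2$. $\square$
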